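# Extremum Seeking with Double Integrators and Adaptive Dither: A Necessary and Sufficient Condition for Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suttner, Ebenbauer, and Dashkovskiy showed that two extremum seeking schemes of double integrator type can overcome local extrema. They assume that the heavy ball system of a locally averaged objective function is globally asymptotically stable. We replace this assumption by a weaker, static one: the target is the only point that passes some test applied to the values of the objective on a ball of radius $a$. We treat 1) steady-state output optimization and 2) source seeking with a point mass, in any dimension and for continuous objectives. A control law with adaptive dither amplitude gives semi-global practical exponential stability, with residual oscillation $a$ and a rate that does not depend on the objective. The target may be the true global maximizer, and $a$ can often be taken arbitrarily small. For the point mass we also prove the converse, for all causal controllers. This determines the smallest possible residual oscillation for every class of objectives: exactly without noise, and up to a constant factor with bounded noise.

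## 1 Introduction

An extremum seeking controller has to optimize the output of a plant from measurements of that output alone. The standard local and semi-global stability theorems [2], [3] apply on regions where the objective has a single critical point.

Several approaches address local extrema. In [4], the dither amplitude decreases slowly, and convergence follows from conditions on a bifurcation diagram. These conditions can fail for polynomials of degree six. The sampled-data schemes of [5] run a global search algorithm on a prescribed compact set, wherever the plant starts. In numerical optimization, smoothing a high power of the objective moves all critical points close to the global maximizer [6], but the samples remain widely spread. Dithers that die out at the optimum are studied in [7], [8], with stability proofs for regions without competing extrema.

Another line of work interprets a large dither as a local average of the objective [9]. Suttner, Ebenbauer, and Dashkovskiy [1] apply this idea to the scheme of [2] and to a planar point mass. Their Theorems 1 and 2 give semi-global practical uniform asymptotic stability (SGPUAS) whenever the averaged double integrator is globally asymptotically stable (GAS). Williams [10] has since treated locally Lipschitz static objectives of several variables, again assuming global stability of the averaged system. Guay and Dochain [11] treat state-input objectives under a regional Lyapunov condition on the averaged system. In [1] and [10], the state oscillates around the optimizer of the *averaged* objective, with an amplitude large enough to remove all other critical points. The authors of [1] suggest adaptive amplitudes as a next step, and they expect that these will need prior knowledge of the objective.

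The present paper constructs such a scheme and identifies the knowledge that is needed. It suffices to be able to *recognize* the target from nearby values of the objective. No information about the direction towards the target is required. Theorems 1 and 2 below establish stability under this condition, which is implied by the hypotheses of the corresponding theorems in [1]. It also covers the true global maximizer of objectives with arbitrarily deep local extrema. Theorem 3 shows that no controller can do with less. The control law differs from the one in [1], whose averaged system has an equilibrium at every critical point of the averaged objective.

Three earlier ideas enter the proofs. The amplitude law is a zooming strategy, as in quantized control [12]. Searching until a test succeeds is the principle of universal adaptive stabilization [13]. The converse is an indistinguishability argument, as in [14], with a modulus of the kind used in optimal recovery [15]. To our knowledge, the stability theorems and the resulting characterization are new.

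## 2 Preliminaries

We write $\mathbb B_a$ for the closed ball of radius $a\ge0$ around the origin of $\mathbb R^n$, and $\mathcal{KL}$ for the usual class of comparison functions. Solutions are understood in the sense of Carathéodory. They need not be unique, and all estimates hold for every solution.

**Definition 1.** A *test of radius $a$* is a map $T\colon C(\mathbb B_a)\to[0,\infty)$ with $|T(g)-T(\tilde g)|\le\|g-\tilde g\|_\infty$. The *defect* of a continuous function $\psi\colon\mathbb R^n\to\mathbb R$ is the continuous function
$$D(\theta):=T\big(\psi(\theta+\cdot)|_{\mathbb B_a}\big).$$
A point $\theta$ *passes* the test if $D(\theta)=0$. •

Our controllers have parameters $\gamma,N,\delta$ and, in Section 3, $\epsilon$. A statement holds *for sufficiently fine tuning* if it holds for all small $\gamma>0$, all large integers $N$, all small $\delta>0$, and all small $\epsilon>0$, where each threshold may depend on the preceding choices. This is the nested convention of [1, Definition 1].

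## 3 The classical scheme with an adaptive dither amplitude

### 3.1 Problem statement and control law

After insertion of a stabilizing feedback with parameter $\theta\in\mathbb R^n$, the plant is
$$\frac{\mathrm dx}{\mathrm dt}=F(x,\theta),$$
with $F$ smooth. The output function $h$ is continuous. The measurement $y$ is the sum of $h(x)$ and a measurable noise whose absolute value is at most a known constant $\nu\ge0$. The setting of [1] has $n=1$, $\nu=0$, and smooth $h$. The first two assumptions are those of [1], [4].

**Assumption 1.** There is a smooth map $l$ such that $F(x,\theta)=0$ exactly when $x=l(\theta)$. •

**Assumption 2.** There is $\beta\in\mathcal{KL}$ such that, for each constant $\theta$, all solutions satisfy $|x(t)-l(\theta)|\le\beta(|x(0)-l(\theta)|,t)$ for $t\ge0$. •

Let $\psi:=h\circ l$, and fix a test $T$ of radius $a$. The next assumption replaces stability of an averaged system.

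**Assumption 3.** There are $\theta^*\in\mathbb R^n$ and $\Delta\ge0$ such that $D(\theta^*)=0$, and such that $D(\theta)\le2\nu$ implies $|\theta-\theta^*|\le\Delta$. •

For $\nu=\Delta=0$, this says that $\theta^*$ is the only point that passes the test.

Given $\gamma$ and $N$, we choose the following objects. None of them involves $\psi$.

1. Points $p_1,\dots,p_I$ that form a $1/N$-net of $\mathbb B_1$, such that those in $\mathbb B_{1/2}$ form a $1/N$-net of $\mathbb B_{1/2}$. An index $i$ is called *inner* if $p_i\in\mathbb B_{1/2}$.
2. Points $u_1,\dots,u_J\in\mathbb B_a$ and a continuous partition of unity $\pi_1,\dots,\pi_J$ on $\mathbb B_a$, with $\pi_j$ supported within distance $1/N$ of $u_j$. For $\zeta\in\mathbb R^J$, put $\Pi\zeta:=\sum_j\zeta_j\pi_j$.
3. A smooth function $\chi\colon\mathbb R^J\to[0,1]$ that equals $1$ where $T(\Pi\zeta)\le\nu+\gamma$ and $0$ where $T(\Pi\zeta)\ge\nu+2\gamma$. It exists because these two sets are closed and disjoint.
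4. A smooth, $1$-periodic, zero-mean curve $(v,u)\colon\mathbb R\to\mathbb B_1\times\mathbb B_a$ that vanishes near $0$ and rests at each pair $(p_i,u_j)$ for some time. For instance, visit all pairs in the first half period and reverse the sign in the second.
5. Smooth $1$-periodic gates $w_{ij}\ge0$ of mean one, with $w_{ij}=0$ unless $(v,u)=(p_i,u_j)$.

As in [1], we use the time scale $\tau=\epsilon\delta t$, and dots in this section denote $\mathrm d/\mathrm d\tau$. The dither is
$$d(\tau):=\rho(\tau)\,v(\tau/\delta)+u(\tau/\delta).\tag{1}$$
Its first term searches with amplitude $\rho$, and its second term collects the data for the test. With a maximal amplitude $R>0$ and $\chi_i:=\chi(\eta_{i1},\dots,\eta_{iJ})$, the filters and the amplitude obey
$$\delta\,\dot\eta_{ij}=w_{ij}(\tau/\delta)\,(y-\eta_{ij}),\qquad
\dot\rho=N\Big(-\rho+R\prod_{i\text{ inner}}(1-\chi_i)\Big).\tag{2}$$
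The double integrator is driven by
$$\Phi:=\rho\,\frac{\sum_i\chi_i\,p_i}{\sum_i\chi_i+\prod_i(1-\chi_i)},\tag{3}$$
whose denominator is always positive. The loop is closed by
$$\epsilon\delta\,\dot x=F(x,\hat\theta+d),\qquad\dot{\hat\theta}=K\xi,\qquad\dot\xi=-\omega_L\xi+\omega_L\Phi,\tag{4}$$
with arbitrary constants $K,\omega_L>0$.

**Remark 1.** The number $\chi_i$ indicates whether $\hat\theta+\rho p_i$ appears to pass the test. The amplitude grows while no inner point does so, and it shrinks once one does. The vector $\Phi$ points to the accepted points. The interval $[0,R]$ is forward invariant for $\rho$, and on it
$$|\dot\rho|\le NR,\qquad|\Phi|\le\rho,\qquad|d|\le\rho+a.\tag{5}$$
•

### 3.2 Analysis and theoretical results

Put $e:=\hat\theta-\theta^*$, $z:=(e,\xi)$, and $\tilde x:=x-l(\hat\theta+d)$. The last two equations in (4) have the form
$$\dot z=Az+B(\Phi+e)+Gd,\tag{6}$$
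where, in $n\times n$ blocks,
$$A=\begin{bmatrix}0&K\\-\omega_L&-\omega_L\end{bmatrix},\qquad B=\begin{bmatrix}0\\\omega_L\end{bmatrix},\qquad G=0.$$
The matrix $A$ is Hurwitz. A nonzero $G$ will occur in Section 4. We allow an arbitrary initial time $\tau_0$ and initial values with
$$\rho(\tau_0)\ge0,\qquad|z(\tau_0)|+\rho(\tau_0)\le r,\qquad\max_{i,j}|\eta_{ij}(\tau_0)|\le r.\tag{7}$$

The main point is that $\rho$ locks onto $2|e|$, although $e$ is not measured. The target then stays inside the search region, and $\Phi$ acts as the linear spring force $-e$.

**Proposition 1.** Consider (6) with any Hurwitz matrix $A$ and any $B,G$. There are $C\ge1$ and $\lambda>0$, depending only on $A$ and $B$, with the following property. Suppose that Assumption 3 holds. Let $r,Y>0$, $\sigma\in(0,1]$, and $R\ge5C(r+\Delta+1)$, and let the tuning of $\gamma,N,\delta$ be sufficiently fine. Consider a solution of (1)–(3), (6), (7) on an interval $[\tau_0,\tau_1)$ on which $|z|\le R/4$, $|y|\le Y$, and
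$$|y-\psi(\theta^*+e+d)|\le\nu+\gamma/4\qquad\text{for }\tau\ge\tau_0+\delta.\tag{8}$$
Then, on this interval,
$$|z(\tau)|+\rho(\tau)\le C\,\mathrm e^{-\lambda(\tau-\tau_0)}\big(|z(\tau_0)|+\rho(\tau_0)\big)+C\Delta+\sigma.\tag{9}$$
In particular, $|z|\le R/5$. The implication in Assumption 3 is needed only for $|\theta-\theta^*|\le2R$. •

We also use a standard property of slowly varying systems.

**Proposition 2.** Suppose that Assumptions 1 and 2 hold. Let $\Theta$ be a closed ball and $r,s>0$. There is $W_0>0$ such that, for every $C^1$ input $\theta\colon[t_0,t_1)\to\Theta$ with $|\mathrm d\theta/\mathrm dt|\le W_0$, every plant trajectory with $|x(t_0)-l(\theta(t_0))|\le r$ satisfies
$$|x(t)-l(\theta(t))|\le\beta\big(|x(t_0)-l(\theta(t_0))|,t-t_0\big)+s.$$
•

Both propositions are proved in the Appendix. They lead to the main result of this section.

**Theorem 1.** Suppose that Assumptions 1–3 hold. Let $C,\lambda$ be the constants of Proposition 1, which depend only on $K$ and $\omega_L$. Let $r>0$, $\sigma\in(0,1]$, and $R\ge5C(r+\Delta+1)$. For sufficiently fine tuning, every maximal solution of (1)–(4) with (7) and $|\tilde x(\tau_0)|\le r$ exists and is bounded on $[\tau_0,\infty)$. It satisfies (9) and
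$$|\tilde x(\tau)|\le\beta(|\tilde x(\tau_0)|,\tau-\tau_0)+\sigma\tag{10}$$
for all $\tau\ge\tau_0$. •

*Proof.* Let $\Theta:=\theta^*+\mathbb B_{2R+a}$, and let $X$ be the closed neighborhood of $l(\Theta)$ of radius $\beta(r,0)+1$. Choose $\gamma,N,\delta$ by Proposition 1 with $Y:=\max_X|h|+\nu+1$. Choose $s\in(0,\sigma]$ such that $|h(x)-\psi(\theta)|\le\gamma/4$ whenever $\theta\in\Theta$ and $|x-l(\theta)|\le2s$.

Let $[\tau_0,\tau_1)$ be the maximal interval on which the solution exists and $|z|<R/4$. There, $\theta=\hat\theta+d$ stays in $\Theta$. By (4) and (5), $|\dot\theta|$ has a bound independent of $\epsilon$ and of the solution. Since $\mathrm d\theta/\mathrm dt=\epsilon\delta\dot\theta$, Proposition 2 gives, for small $\epsilon$,
$$|\tilde x(\tau)|\le\beta\Big(|\tilde x(\tau_0)|,\frac{\tau-\tau_0}{\epsilon\delta}\Big)+s.$$
Hence $x\in X$ and $|y|\le Y$. If $\epsilon\delta\le1$, we obtain (10). If also $\beta(r,1/\epsilon)\le s$, then $|\tilde x|\le2s$ for $\tau\ge\tau_0+\delta$, which gives (8).

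Proposition 1 now yields (9) and $|z|\le R/5$. By (2), $|\eta_{ij}|\le\max\{r,Y\}$. Thus the state stays in a compact set on which $|z|<R/4$, and so $\tau_1=\infty$. ∎

**Remark 2.** The filters satisfy a $\mathcal{KL}$ estimate too. Let $E(s)$ be the sum of the right-hand sides of (9) and (10) at time $\tau_0+s$, and put $\tilde\eta_{ij}:=\eta_{ij}-\psi(\theta^*+u_j)$. Whenever $w_{ij}\ne0$, we have $|y-\psi(\theta^*+u_j)|\le\varpi(E(s))+\nu$. Here $\varpi$ is continuous and increasing, vanishes at $0$, and depends only on $h,l,\theta^*,a$. Integrating (2) over the two halves of $[\tau_0,\tau_0+s]$ gives, for $\delta\le1$,
$$|\tilde\eta_{ij}(\tau_0+s)|\le\mathrm e^{1-s/2}\big(|\tilde\eta_{ij}(\tau_0)|+\varpi(E(0))\big)+\varpi(E(s/2))+\nu.$$
For $\nu=\Delta=0$, the full state $(\tilde x,z,\rho,\tilde\eta)$ therefore satisfies the SGPUAS estimate, with the maximum norm for $\tilde\eta$. The input $\theta$ ultimately oscillates within distance $a+\sigma$ of $\theta^*$. •

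### 3.3 Examples

In each example, Assumption 3 holds with $\nu=\Delta=0$. In Example 4 it holds on the ball needed in Proposition 1.

**Example 1 (the hypothesis of [1]).** Let $n=1$ and
$$T(g)=\Big|\frac1{2\pi}\int_0^{2\pi}g(a\sin s)\sin s\,\mathrm ds\Big|.$$
By [1, (13)–(14)], $D=\frac a2|\bar\psi_a'|$, where $\bar\psi_a$ is the locally averaged objective. If the averaged double integrator of [1] is GAS, it has only one equilibrium, so $D$ has exactly one zero. Thus Theorem 1 applies whenever [1, Theorem 1] does, with the same target and the same residual amplitude. •

In the remaining examples, $n$ is arbitrary and $\theta^*$ is the unique global maximizer of $\psi$ itself.

**Example 2 (valleys of bounded width).** Suppose that each $\theta\ne\theta^*$ has a point with a strictly larger value within distance $a$. Take $T(g)=\frac12(\max g-g(0))$. The depth of the valleys plays no role. •

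**Example 3 (information about levels).** If $y^*=\psi(\theta^*)$ is known, take $a=0$ and $T(g)=|y^*-g(0)|$. More generally, suppose we know a level $y_0\le\psi(\theta^*)$ that exceeds the value at every other local maximizer. Then, for any $a>0$, take
$$T(g)=\tfrac13\big(\max\{y_0-g(0),0\}+\max g-g(0)\big).$$
Neither the width nor the depth of the valleys is restricted. •

**Example 4 (real-analytic objectives).** Fix any $a>0$ and $R\ge5C(r+1)$. Let $\mathcal G_L$ be the set of smooth functions $g$ on $\mathbb B_{2R+a}$ with $g\le g(0)$ and $|\partial^\alpha g|\le L^{|\alpha|+1}|\alpha|!$ for all $\alpha$. By the Arzelà–Ascoli theorem, it is compact in the supremum norm. Let $T$ be the distance to the set of restrictions of its members to $\mathbb B_a$.

If $\psi$ is real-analytic, then $D(\theta^*)=0$ for all large $L$. Suppose that $D(\theta)=0$ and $|\theta-\theta^*|\le2R$. Then $\psi(\theta+\cdot)$ agrees with a member of $\mathcal G_L$ on $\mathbb B_a$, and hence on $\mathbb B_{2R+a}$ by the identity theorem. So $\psi(\theta^*)\le\psi(\theta)$, which forces $\theta=\theta^*$. Here one more tuning parameter $L$ replaces knowledge of widths or levels. •

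For comparison, consider the objective $\psi(\theta)=-\theta^4+\frac8{15}\theta^3+\frac65\theta^2+10$ from [4], with $\theta^*=1$. The simulations in [1] remain near $-0.5$ for $a=0.4$ and approach $0.8$ for $a=0.7$. Theorem 1 stabilizes $\theta^*=1$ for every $a>0$, using Example 4 or Example 3 with $y_0=10.5$.

## 4 Source seeking with a double integrator in any dimension

### 4.1 Problem statement and control law

In this section, dots denote derivatives in the physical time $t$. Consider the point mass
$$m\ddot q=-\kappa\dot q+f,\qquad q\in\mathbb R^n,\tag{11}$$
with mass $m>0$ and unknown damping $\kappa>0$. Position and velocity are not measured. The measurement $y$ is the value $\psi(q)$ of a continuous signal, plus noise bounded by $\nu$. We write $q^*$ for the point $\theta^*$ in Assumption 3.

We use (1)–(3) with $\tau=t$ and apply
$$f=m\ddot d+c\,\Phi,\tag{12}$$
where $c>0$ is arbitrary. No derivative of $y$ is needed. Indeed, $\dot\rho$ is a smooth function of $(\rho,\eta)$, so (2) expresses $\ddot d$ as a smooth function of $(t,\rho,\eta,y)$.

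**Remark 3.** An unknown mass can be handled by rescaling, as in [1, Remark 4]. If (12) uses $m_0>0$ in place of $m$, the analysis applies to the variable $(m/m_0)q$ and the signal $\psi((m_0/m)\,\cdot)$. •

### 4.2 Analysis and theoretical results

Put $b:=\kappa/m$ and
$$e:=q-d-q^*,\qquad\xi:=\dot q-\dot d+b\,d,\qquad z:=(e,\xi).$$
Then $\dot e=\xi-bd$ and $\dot\xi=-b\xi+b^2d+\frac cm\Phi$. This is (6) with
$$A=\begin{bmatrix}0&1\\-c/m&-b\end{bmatrix},\qquad B=\begin{bmatrix}0\\c/m\end{bmatrix},\qquad G=\begin{bmatrix}-b\\b^2\end{bmatrix},$$
and $A$ is Hurwitz. From now on, $C$ and $\lambda$ are the constants of Proposition 1 for these matrices. They depend only on $m,\kappa,c$.

**Theorem 2.** Suppose that Assumption 3 holds. Let $r>0$, $\sigma\in(0,1]$, and $R\ge5C(r+\Delta+1)$. For sufficiently fine tuning, every maximal solution of (1)–(3), (11), (12) with (7) exists for all future times and satisfies (9). In particular, if the initial time is $0$ and $\rho(0)=0$, then
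$$|q(t)-q^*|\le C\,\mathrm e^{-\lambda t}\,\big|\big(q(0)-q^*,\dot q(0)\big)\big|+a+C\Delta+\sigma\tag{13}$$
for all $t\ge0$. •

*Proof.* By (5), $z$ solves a linear equation with bounded inputs $\Phi$ and $d$. Hence $q$, $y$, and $\eta$ are bounded on bounded intervals, and solutions exist for all future times. This holds for every continuous signal.

As long as $|z|<R/4$, the position $q=q^*+e+d$ lies in $q^*+\mathbb B_{2R+a}$. So $|y|$ has a bound $Y$ that does not depend on the tuning, and (8) holds. Proposition 1 gives $|z|\le R/5$. Thus $|z|$ never reaches $R/4$, and (9) holds for all times.

Finally, $d$ vanishes near $t=0$, so $z(0)=(q(0)-q^*,\dot q(0))$. Together with $|q-q^*|\le|e|+\rho+a$, this gives (13). ∎

**Remark 4.** Let $n=2$, and let $M\subset\mathbb B_a$ be the averaging region of [1], with outer normal $\mathbf n$. Take
$$T(g)=\frac1{\operatorname{length}(\partial M)}\Big|\int_{\partial M}g\,\mathbf n\,\Big|.$$
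By the divergence theorem, $D$ is a positive multiple of $|\nabla\bar\psi_M|$, where $\bar\psi_M$ is the local average of $\psi$ over $M$. As in Example 1, the GAS hypothesis of [1, Theorem 2] implies Assumption 3 with $\nu=\Delta=0$. Note also that (13) involves the physical initial velocity. In [1, (37)], a start at rest corresponds to a transformed velocity that grows with the dither frequency. •

**Remark 5.** Like the force in [1], the force (12) is large for fine tuning. If $\kappa$ is known, it can be made arbitrarily small at the price of slow convergence. Put $\theta:=q+\dot q/b$. Then $\dot\theta=f/\kappa$ and $\dot q=b(\theta-q)$. This is a plant with state $q$ that satisfies Assumptions 1 and 2. The force $f=\kappa\epsilon\delta\,(K\xi+\mathrm dd/\mathrm d\tau)$, with $\xi$ as in (4), realizes the closed loop of Theorem 1. It tends to zero uniformly as $\epsilon\to0$. •

We now turn to necessity. Prior knowledge is described by a *class*, that is, a nonempty set $\mathcal F$ of continuous functions on $\mathbb R^n$. Each member is shifted so that its target is the origin. This reveals nothing to the controller, since the position is not measured. Define
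$$\Delta_{\mathcal F}(a,\nu):=\sup\big\{|p|:\ \varphi,\psi\in\mathcal F,\ p\in\mathbb R^n,\ |\psi(p+\cdot)-\varphi|\le2\nu\text{ on }\mathbb B_a\big\}.$$
This measures how far from the target a point can be while still looking like a target. It is nonincreasing in $a$. The *recognition radius* of the class is
$$a_{\mathcal F}:=\inf\{a\ge0:\Delta_{\mathcal F}(a,0)=0\}\in[0,\infty].$$

A *controller* is any deterministic causal rule that maps $y$ to a force $f$ and an offset $d$. Its estimate of the target is $q-d$. It may have unlimited memory and use unlimited force. We only require that, for every continuous signal and every start at rest, the noise-free closed loop has a solution on $[0,\infty)$.

**Definition 2.** A pair $(a,\mu)\in[0,\infty)^2$ is *achievable* for $\mathcal F$ at noise level $\nu$ if the following holds. For every $\mathcal F'\subset\mathcal F$ that is compact under locally uniform convergence, there is $\beta\in\mathcal{KL}$ such that, for all $r,\sigma>0$, a single controller guarantees
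$$|q(t)|\le\beta(|q(0)|,t)+a+\sigma,\qquad|q(t)-d(t)|\le\beta(|q(0)|,t)+\mu+\sigma$$
for all $t\ge0$, all signals in $\mathcal F'$, all noises bounded by $\nu$, and all starts at rest with $|q(0)|\le r$. •

Thus $a$ is the residual radius of the motion, and $\mu$ is the residual error of the estimate. The compact sets express that the tuning may depend on bounds for the objective, as it does in every semi-global result.

**Theorem 3.** Let $\mathcal F$ be any class and $\nu\ge0$.

1. If $\Delta:=\Delta_{\mathcal F}(a,\nu)$ is finite, then $(a+C\Delta,C\Delta)$ is achievable, by the control law (12) and with $\beta(s,t)=C\mathrm e^{-\lambda t}s$.
2. If $(a,\mu)$ is achievable, then $\Delta_{\mathcal F}(a',\nu)\le2\mu$ for every $a'>a$.
3. For $\nu=0$, the pair $(a,0)$ is achievable **if and only if** $a\ge a_{\mathcal F}$.
4. Let $a_{\rm opt}(\nu)$ be the infimum of all $a$ such that $(a,\mu)$ is achievable for some $\mu$, and let $\hat a(\nu):=\inf\{a>0:\Delta_{\mathcal F}(a,\nu)\le2a\}$. Then
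$$\hat a(\nu)\le a_{\rm opt}(\nu)\le(1+2C)\,\hat a(\nu).$$
•

*Proof.* 1. Let $\mathcal F'$ be compact and nonempty, and put $T(g):=\min_{\varphi\in\mathcal F'}\|g-\varphi|_{\mathbb B_a}\|_\infty$. By the definition of $\Delta$, every $\psi\in\mathcal F'$ satisfies Assumption 3 with $q^*=0$.

The thresholds in the proof of Proposition 1 depend on $\psi$ through three quantities only:

- a bound for $|\psi|$ on $\mathbb B_{2R+a}$;
- a modulus of continuity on that ball;
- a positive lower bound for $D-2\nu$ on the shell $\Delta+\sigma/C\le|p|\le2R$.

The first two are uniform on the compact set $\mathcal F'$. So is the third, because $D(p)$ is jointly continuous in $(\psi,p)$. Hence one tuning serves all of $\mathcal F'$. Start the controller with $\rho=0$ and $\eta=0$, and apply (9) and (13).

2. Let $\varphi,\psi\in\mathcal F$ and $p$ satisfy $|\psi(p+\cdot)-\varphi|\le2\nu$ on $\mathbb B_{a'}$. Take the controller of Definition 2 for $\mathcal F'=\{\varphi,\psi\}$, $r=|p|+1$, and some $\sigma\in(0,a'-a)$. Define the continuous signal
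$$\tilde\varphi:=\varphi+\operatorname{sat}_\nu\Big(\frac{\psi(p+\cdot)-\varphi}2\Big),$$
where $\operatorname{sat}_\nu$ is the projection onto $[-\nu,\nu]$. Let $(q,d)$ be a noise-free closed-loop solution for $\tilde\varphi$ that starts at rest at the origin.

Since $|\tilde\varphi-\varphi|\le\nu$, this is also a solution for $\varphi$ with admissible noise. Therefore $|q|\le a+\sigma<a'$ and $|q-d|\le\mu+\sigma$ at all times. On $\mathbb B_{a'}$ the saturation is inactive, so $|\tilde\varphi-\psi(p+\cdot)|\le\nu$ there. Equation (11) is translation invariant. Hence $(q+p,d)$ is a solution for $\psi$ with admissible noise that starts at rest at $p$. It follows that
$$\limsup_{t\to\infty}|q(t)+p-d(t)|\le\mu+\sigma.$$
Thus $|p|\le2\mu+2\sigma$, and we let $\sigma\to0$.

3. If $(a,0)$ is achievable, then $a\ge a_{\mathcal F}$ by item 2. Conversely, let $a\ge a_{\mathcal F}$ and $\sigma>0$. Then $\Delta_{\mathcal F}(a+\sigma/2,0)=0$. Apply item 1 with radius $a+\sigma/2$ and tolerance $\sigma/2$. Its function $\beta$ does not depend on the radius.

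4. If $(a,\mu)$ is achievable, then so is $(a,a)$: keep the force and report the offset $0$. By item 2, $\Delta_{\mathcal F}(a',\nu)\le2a\le2a'$ for all $a'>a$, so $\hat a(\nu)\le a$. Conversely, if $\Delta_{\mathcal F}(a,\nu)\le2a$, then item 1 gives $a_{\rm opt}(\nu)\le(1+2C)a$. ∎

**Remark 6.** Item 2 uses stability as well as convergence. A method that first sweeps a known bounded region and then returns to the best point can converge without a recognizable target. However, it leaves the target even when it starts there. •

### 4.3 Examples

The next proposition, proved in the Appendix, evaluates Theorem 3 for several classes. Except in item 1, the origin is the unique global maximizer of each member.

**Proposition 3.**

1. For the smooth functions on $\mathbb R$ whose averaged double integrator from [1, Theorem 1], with amplitude $a_0>0$, is GAS at the origin, $a_{\mathcal F}=a_0$.
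2. For the functions of Example 2 with width $a_0>0$, $a_{\mathcal F}=a_0$.
3. For the functions of Example 3 with a given level, and for the real-analytic functions, $a_{\mathcal F}=0$.
4. For the class of all smooth functions, $\Delta_{\mathcal F}\equiv\infty$, so no pair is achievable.
5. Let $k\ge2$, and let $\mathcal F$ consist of the polynomials of degree at most $2k$ with $\psi(0)-\psi(p)\ge c_0(|p|^2+|p|^{2k})$ for all $p$. If $c_0>0$ is small enough, depending on $k$ and $n$, then
$$\min\Big\{\frac12,\Big(\frac\nu9\Big)^{\frac1{2k}}\Big\}\le a_{\rm opt}(\nu)\le2(1+2C)\Big(\frac{2\nu}{c_0}\Big)^{\frac1{2k}}.$$
•

By item 1, the residual amplitude of [1] cannot be reduced as long as the target is the maximizer of the averaged objective. Item 4 confirms the expectation in [1] that prior knowledge is indispensable for smooth objectives. Item 3 shows that one number, or analyticity alone, is enough.

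For quartic objectives, item 5 gives a residual radius of exact order $\nu^{1/4}$, even though the maximum is nondegenerate. If the optimal value is also known, the first test of Example 3 satisfies Assumption 3 with $a=0$ and $\Delta=(2\nu/c_0)^{1/2}$. The radius then drops to $O(\nu^{1/2})$.

## 5 Conclusions and outlook

Global stability of an averaged gradient system is not needed for stable extremum seeking with double integrators. It suffices that the target can be recognized from local data. For the point mass this is also necessary, and the recognition radius is the smallest possible residual oscillation.

The generality has a cost: the number of filters and the speed of the dither grow with the resolution $N$, and the tuning thresholds depend on the objective. A fine search cannot be avoided under Assumption 3. For the signal $-\min\{|q|,s\}$, the output is constant until the mass comes within distance $s$ of the source. A controller that succeeds from all starts in $\mathbb B_r$ must therefore trace a curve whose $s$-neighborhood covers a ball of radius $r$. The least dither speed needed for a given class is left open.

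## Appendix: Proofs of Propositions 1–3

### Proof of Proposition 1

Choose $C_0\ge1$ and $\lambda>0$ with $\|\mathrm e^{A\tau}\|\le C_0\mathrm e^{-\lambda\tau}$ for $\tau\ge0$. Put
$$C_1:=C_0\|B\|/\lambda,\qquad C:=3C_0+12C_1+4,\qquad s:=\sigma/C,\qquad\Delta':=\Delta+s.$$
Let $\omega$ be the modulus of continuity of $\psi$ on $\theta^*+\mathbb B_{2R+a}$. All statements below refer to times in $[\tau_0,\tau_1)$. By (5) and (6),
$$|\dot z|\le W:=(\|A\|+2\|B\|+\|G\|)(R+a),$$
and $W$ does not depend on the tuning.

By Assumption 3, $D>2\nu$ on the compact shell $\Delta'\le|\theta-\theta^*|\le2R$. So, for all small $\gamma$,
$$|\theta-\theta^*|\le2R\ \text{ and }\ D(\theta)\le2\nu+3\gamma\quad\Longrightarrow\quad|\theta-\theta^*|\le\Delta'.\tag{14}$$
Fix such a $\gamma$. Then take $N\ge\max\{\lambda,8W/R\}$ so large that
$$\omega(R/N)\le\frac\gamma4,\qquad\frac{2W}N\le\frac s2,\qquad\frac{6C_0\|B\|R}N\le\frac s2.$$
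Put $\delta':=\delta+\sqrt\delta$. We require $\delta'\le1/N$ and $2NR\delta'\le s/2$. Two more smallness conditions on $\delta$ appear in Steps 1 and 4.

*Step 1: the filters.* Let $\theta_i:=\theta^*+e+\rho p_i$. These points lie in $\theta^*+\mathbb B_{2R}$ and move with speed at most $W+NR$. Fix $\tau\ge\tau_0+\delta'$ and put $y_{ij}:=\psi(\theta_i(\tau)+u_j)$. At the times in $[\tau-\sqrt\delta,\tau]$ at which the gate $w_{ij}$ is nonzero, we have $d=\rho p_i+u_j$. At these times, (8) gives
$$|y-y_{ij}|\le\nu+\gamma/4+\omega\big((W+NR)\sqrt\delta\big).$$
By (2), $\eta_{ij}(\tau)$ is a weighted mean of these values of $y$ and of $\eta_{ij}(\tau-\sqrt\delta)$. The latter has weight at most $\exp(-\lfloor\delta^{-1/2}\rfloor)$ and absolute value at most $\max\{r,Y\}$. Hence, for small $\delta$,
$$|\eta_{ij}(\tau)-y_{ij}|\le\nu+\gamma/2.$$
Write $\eta_i:=(\eta_{i1},\dots,\eta_{iJ})$. Since $R\ge1$, we have $\omega(1/N)\le\gamma/4$. So $\Pi\eta_i$ differs from $\psi(\theta_i+\cdot)$ by at most $\nu+3\gamma/4$ on $\mathbb B_a$, and
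$$|T(\Pi\eta_i)-D(\theta_i)|\le\nu+3\gamma/4.$$
This has two consequences for $\tau\ge\tau_0+\delta'$.

- (a) If $\chi_i>0$, then $D(\theta_i)\le2\nu+3\gamma$, so $|e+\rho p_i|\le\Delta'$ by (14).
- (b) If $|e+\rho p_i|\le R/N$, then $D(\theta_i)\le D(\theta^*)+\omega(R/N)\le\gamma/4$, so $\chi_i=1$.

*Step 2: the amplitude.* The function $g:=\rho-2|e|$ is Lipschitz and satisfies $-R/2\le g\le\rho$. Let $\tau\ge\tau_0+\delta'$.

If $g>0$, then $-e/\rho\in\mathbb B_{1/2}$, so (b) applies to some inner index. Thus $\dot\rho=-N\rho$, and $\dot g\le-Ng+2W$ almost everywhere on $\{g>0\}$. It follows that
$$g(\tau)\le\mathrm e^{-N(\tau-\tau_0-\delta')}\rho(\tau_0+\delta')+2W/N.$$
On $[\tau_0,\tau_0+\delta']$, (5) and $\rho(\tau_0)\le R$ give
$$\rho(\tau)\le\rho(\tau_0)+NR\delta'\le\mathrm e^{-N(\tau-\tau_0)}\rho(\tau_0)+2NR\delta'.$$
Combining these bounds and using $N\ge\lambda$, we obtain
$$\rho(\tau)\le2|e(\tau)|+\mathrm e^{-\lambda(\tau-\tau_0)}\rho(\tau_0)+s\qquad\text{for }\tau\ge\tau_0.\tag{15}$$

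If $g<-2\Delta'$ and $\tau\ge\tau_0+\delta'$, then $|e+\rho p_i|\ge|e|-\rho/2>\Delta'$ for every inner index. By (a), all inner $\chi_i$ vanish. Since $\rho<2|e|\le R/2$, we get $\dot\rho\ge NR/2$, and so $\dot g\ge NR/2-2W\ge NR/4$ almost everywhere on this set. Thus $g$ reaches $[-2\Delta',\infty)$ within time $2/N$ and stays there:
$$\rho(\tau)\ge2|e(\tau)|-2\Delta'\qquad\text{for }\tau\ge\tau_0+3/N.\tag{16}$$

*Step 3: the force.* Let $\tau\ge\tau_0+3/N$. If $\rho\ge|e|$, then (b) gives $\chi_i=1$ for some $i$, so the product in (3) vanishes. Then $\Phi+e$ is a convex combination of the vectors $e+\rho p_i$ with $\chi_i>0$, and (a) gives $|\Phi+e|\le\Delta'$. If $\rho<|e|$, then (16) gives $|e|<2\Delta'$, and $|\Phi+e|\le\rho+|e|\le4\Delta'$. So $|\Phi+e|\le4\Delta'$ in both cases. At earlier times, $|\Phi+e|\le2R$.

*Step 4: the double integrator.* Let $V$ and $U$ be the antiderivatives of $v$ and $u$ that vanish at $0$. They are periodic, with $|V|\le1$ and $|U|\le a$. We have
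$$d=\frac{\mathrm d}{\mathrm d\tau}\Big[\delta\rho\,V(\tau/\delta)+\delta\,U(\tau/\delta)\Big]-\delta\dot\rho\,V(\tau/\delta).$$
Integration by parts gives
$$\Big|\int_{\tau_0}^\tau\mathrm e^{A(\tau-\tau')}G\,d(\tau')\,\mathrm d\tau'\Big|\le\delta\,C_0\|G\|\Big[\Big(2+\frac{\|A\|}\lambda\Big)(R+a)+\frac{NR}\lambda\Big],$$
which is at most $s/2$ for small $\delta$. By Step 3, the term $B(\Phi+e)$ contributes at most $6C_0\|B\|R/N+4C_1\Delta'$ to the variation of constants formula for (6). Therefore
$$|z(\tau)|\le C_0\mathrm e^{-\lambda(\tau-\tau_0)}|z(\tau_0)|+4C_1\Delta+(4C_1+1)s.$$
Together with (15), this gives
$$|z|+\rho\le3C_0\mathrm e^{-\lambda(\tau-\tau_0)}\big(|z(\tau_0)|+\rho(\tau_0)\big)+12C_1\Delta+(12C_1+4)s,$$
which implies (9). The right-hand side of (9) is at most $C(r+\Delta+1)\le R/5$. ∎

### Proof of Proposition 2

Write $\tilde x=x-l(\theta)$. Choose $s_1\in(0,r]$ with $\beta(s_1,0)+s_1\le s$, and $H>0$ with $\beta(r,H)\le s_1/2$.

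Suppose that $|\tilde x(t')|\le r$. By Assumption 2, the solution that starts at $x(t')$ with the input frozen at $\theta(t')$ stays in a compact set determined by $\Theta$ and $r$. The map $F$ is Lipschitz on the product of the closed unit neighborhood of this set with $\Theta$, and $l$ is Lipschitz on $\Theta$. On $[t',t'+H]$, the input differs from $\theta(t')$ by at most $W_0H$. By Gronwall's inequality, there is $W_0>0$, independent of $t'$ and of the solution, such that
$$|\tilde x(t)|\le\beta(|\tilde x(t')|,t-t')+s_1/2\qquad\text{for }t\in[t',t'+H],\ t<t_1.$$
With $t'=t_0$, this proves the claim up to time $t_0+H$. By induction, $|\tilde x(t_0+jH)|\le s_1$ for all $j\ge1$ with $t_0+jH<t_1$. Hence $|\tilde x(t)|\le\beta(s_1,0)+s_1/2\le s$ for $t\ge t_0+H$. ∎

### Proof of Proposition 3

We use two observations. First, suppose that the origin is the only point that passes a certain test of radius $a$, for every member of $\mathcal F$. Then $\Delta_{\mathcal F}(a,0)=0$. Second, suppose that $\varphi\in\mathcal F$, $\tilde\varphi(p+\cdot)\in\mathcal F$, and $|\tilde\varphi-\varphi|\le2\nu$ on $\mathbb B_a$. Then $\Delta_{\mathcal F}(a,\nu)\ge|p|$.

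*Item 1.* Example 1 gives $a_{\mathcal F}\le a_0$. Let $a<a_0$ and $\varphi(q)=-q^2$. Let $\tilde\varphi$ be the sum of $\varphi$ and a nonzero, nonnegative, smooth bump supported in $(a,a_0)$, small enough that $\tilde\varphi''\le-1$. The local average of $\tilde\varphi$ is strongly concave, with a maximizer $p$. By [1, Proposition 1], both $\varphi$ and $\tilde\varphi(p+\cdot)$ belong to $\mathcal F$. The integral in Example 1, with amplitude $a_0$, is positive for $g=\tilde\varphi$. Hence $p\ne0$ and $\Delta_{\mathcal F}(a,0)>0$.

*Item 2.* Example 2 gives $a_{\mathcal F}\le a_0$. Let $a<|p|<a_0$, and put
$$\varphi(q)=-|q|,\qquad\tilde\varphi(q)=\max\{-|q|,\,1-\Lambda|q-p|\},\qquad\Lambda=\frac{1+a}{|p|-a}.$$
The two functions agree on $\mathbb B_a$, and $p$ is the unique global maximizer of $\tilde\varphi$. At any point other than $0$ and $p$, a small step towards one of these two points increases $\tilde\varphi$. The origin is within distance $a_0$ of $p$. So $\varphi$ and $\tilde\varphi(p+\cdot)$ belong to $\mathcal F$, and $\Delta_{\mathcal F}(a,0)>0$.

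*Item 3.* The first claim follows from Example 3. If $\varphi$ and $\psi(p+\cdot)$ are real-analytic and agree on $\mathbb B_a$ with $a>0$, they agree everywhere. Their unique maximizers $0$ and $-p$ then coincide.

*Item 4.* Let $\varphi(q)=-|q|^2$ and $|p|>a+1$. Take a smooth function $\zeta$ with values in $[0,1]$, supported in $p+\mathbb B_1$, with $\zeta(p)=1$. The function $\tilde\varphi=(1-\zeta)\varphi+\zeta\,(1-|\cdot-p|^2)$ agrees with $\varphi$ on $\mathbb B_a$ and has the unique global maximizer $p$. Since $|p|$ can be arbitrarily large, $\Delta_{\mathcal F}\equiv\infty$. Now apply item 2 of Theorem 3.

*Item 5.* By item 4 of Theorem 3, it suffices to estimate $\hat a(\nu)$.

Let $\varphi,\psi\in\mathcal F$, and suppose that $g:=\psi(p+\cdot)-\varphi$ satisfies $|g|\le2\nu$ on $\mathbb B_a$, where $|p|\ge a>0$. Chebyshev's growth bound for polynomials, applied on the line through $0$ and $p$, gives $|g(-p)|\le2\nu(2|p|/a)^{2k}$. Therefore
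$$2c_0|p|^{2k}\le\big(\psi(0)-\psi(p)\big)+\big(\varphi(0)-\varphi(-p)\big)=g(-p)-g(0)\le4\nu\,(2|p|/a)^{2k},$$
so $a\le2(2\nu/c_0)^{1/(2k)}$. For every larger $a$, we thus have $\Delta_{\mathcal F}(a,\nu)\le a$. This proves the upper bound.

For the lower bound, put
$$\varphi_\Lambda(q):=-|q|^2+3q_1^{2k-1}-\Lambda|q|^{2k}.$$
Distinguishing $s\le1/6$ and $s\ge1/6$ shows that $3s^{2k-1}\le s^2/2+18s^{2k}$ for $s\ge0$. So $\varphi_{19}\in\mathcal F$ if $c_0\le1/2$.

On each sphere around the origin, $\varphi_1$ is largest exactly on the positive first axis. Along this axis, its derivative is
$$s\,\big(-2+3(2k-1)s^{2k-3}-2k\,s^{2k-2}\big).$$
The bracket is negative at $0$, positive at $1$, and negative for large $s$. By Descartes' rule of signs, it has exactly two positive roots, both simple. Let $s^*>1$ be the larger one. Since $\varphi_1(1,0,\dots,0)=1>\varphi_1(0)$, the point $p=(s^*,0,\dots,0)$ is the unique global maximizer of $\varphi_1$. The Hessian at $p$ is diagonal. Its first entry is negative because the root is simple, and the others equal $-2-2k(s^*)^{2k-2}$. The leading form of $\varphi_1$ is $-|q|^{2k}$. Hence $\varphi_1(p+\cdot)\in\mathcal F$ for small $c_0$.

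Finally, $|\varphi_1-\varphi_{19}|\le18a^{2k}$ on $\mathbb B_a$. So $\Delta_{\mathcal F}(a,\nu)\ge s^*>2a$ whenever $a\le\min\{1/2,(\nu/9)^{1/(2k)}\}$. This proves the lower bound. ∎
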